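# On the price of shallowness for adversarially robust interpolation in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that interpolates noisy data pays a known minimax price when its future inputs are attacked. The interpolators that pay no more than this price hide each noisy response in a tiny spike, a shape that a network with one hidden layer cannot cheaply produce. How wide must such a network be to match the best interpolator? We answer this question for Hölder regression in any fixed dimension $d\ge2$. With $n$ observations, attack radius $r$ and $m\ge 7n$ ReLU neurons, the minimax adversarial rate of interpolation acquires one more term, $(n/m)^2\min(nr,1)$. The lower bound matches the upper bound up to logarithmic factors, allows arbitrary weights, and covers every network that fits below the noise level. At linear width, polynomial convergence is lost at $r=1/n$ rather than $r=n^{-1/d}$, so the blessing of dimensionality disappears. For smoothness $\beta$, matching the best interpolator at every radius takes about $n^{(3\beta+d)/(2\beta+d)}$ neurons. With a second hidden layer, $O(n)$ neurons suffice.

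**KEY WORDS: Adversarial robustness, minimax risk, interpolation, shallow network, depth separation.**

## 1 Introduction

Neural networks are routinely trained until they reproduce noisy responses, and they often predict well nonetheless. Nonparametric theory offers an explanation. An estimator can follow a smooth regression fit almost everywhere and leave it only in small spikes at the observations. Such estimators attain the classical minimax rate (Belkin et al., 2019; Chhor et al., 2024).

Networks are also sensitive to small perturbations of their inputs (Szegedy et al., 2014), and an attacker can steer an input into a spike. Peng and Yang (2026) determined the resulting minimax cost over all interpolating estimators. For a small attack radius $r$ it is of order $nr^d$, the volume within reach of the $n$ design points. Convergence therefore survives until $r$ reaches $n^{-1/d}$, which they call a blessing of dimensionality.

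Their lower bound shows that no architecture can avoid this cost. Their upper bound, however, uses corrections supported in small balls, whereas every neuron of a network with one hidden layer is constant along entire hyperplanes. This suggests two further questions. Can the architecture make the damage of interpolation worse? If so, how many neurons does it take to undo the additional damage?

Earlier work gives qualitative hints. Chui et al. (1994) showed that localized approximation can fail with one hidden layer and succeed with two. Paleka and Sanyal (2023) illustrated how inductive bias can amplify the adversarial effect of label noise in classification. Hou et al. (2026) proved that interpolation in the neural tangent kernel regime has diverging adversarial risk when $nr^d\to\infty$, a range in which all interpolators fail. To our knowledge, no width-dependent rate was known in the range $nr^d\to0$, where robust interpolation is possible.

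### 1.1 Contributions

First, we determine the minimax adversarial rate of interpolating ReLU networks with one hidden layer, up to logarithmic factors, for all widths $m\ge7n$ and all radii. The restriction to these networks costs $(n/m)^2\min(nr,1)$. The exponents do not depend on the dimension, and no bound on the weights is assumed.

Second, we identify the width at which this cost becomes negligible. It can be nearly $n^{3/2}$, although linear width suffices for rate-optimal interpolation without attacks.

Third, we obtain a depth separation. It holds even for the regression function $f^*\equiv0$, so it is caused by the noise alone.

### 1.2 Other related work

*Laws of robustness.* Bubeck et al. (2021) conjectured that a shallow network fitting noisy data has Lipschitz constant at least of order $\sqrt{n/m}$. Up to logarithms, Bubeck and Sellke (2023) proved this for polynomially bounded weights. Shmalo (2026) proved it for arbitrary weights and piecewise linear activations. These bounds are at most of constant order when $m\ge n$. Moreover, a Lipschitz bound does not determine the adversarial risk, since an arbitrarily steep spike may cost only $r^d$. Li et al. (2022) bound the network size needed for robust classification of worst-case separated data, whereas we consider random data with a smooth target.

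*Sources of the techniques.* Memorizing points with thin slabs goes back to Baum (1988). Our lower bound uses a version of the ridgelet transform (Murata, 1996; Candès, 1999; see also Ongie et al., 2020) and the overlap argument of Córdoba (1977) for Kakeya-type maximal functions. The concentration of a windowed ridge function near one direction also underlies Eldan and Shamir (2016). Lemma 1 below is related to Shmalo's rigidity lemma, which bounds weights by the Lipschitz constant. We have only a sup-norm bound, so nearly coincident neurons can form jumps, as in Dereich and Kassing (2024).

### 1.3 Outline

Section 2 describes the setting, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Problem setup

### 2.1 Basic settings

Fix $d\ge2$ and let $\mathcal X=[0,1]^d$. We observe i.i.d. pairs
$$Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n.$$
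The following assumption is in force throughout.

**Assumption 1.** The density of $X_i$ is bounded above and bounded away from zero on $\mathcal X$. The errors are $N(0,\sigma^2)$ with $\sigma>0$, independent of the design.

The function $f^*$ belongs to $\mathcal H(\beta,L)$, the ball of radius $L$ in the Hölder space of order $\beta>0$ on $\mathcal X$. Put
$$\varepsilon_n=n^{-\beta/(2\beta+d)},\qquad\text{so that}\qquad \varepsilon_n\ge n^{-1/2}\ \text{ and }\ \varepsilon_n\ge n^{-(1\wedge\beta)}.$$
We write $\|\cdot\|$ for the Euclidean norm and $B_p(x,r)$ for the closed $\ell_p$-ball. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on fixed parameters, including $d$. They never depend on $n$, $m$ or $r$. We take $n$ sufficiently large.

### 2.2 Adversarial risks

For $1\le p\le\infty$ and $0\le r\le1$, define the adversarial loss and risk by
$$\mathcal L_r(f,f^*)=\int\sup_{x'\in\mathcal X\cap B_p(x,r)}[f(x')-f^*(x)]^2\,\mathbb P_X(dx),\qquad R_r(\hat f,f^*)=\mathbb E\,\mathcal L_r(\hat f,f^*).$$
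Over all estimators, the minimax rate is $\varepsilon_n^2$ at $r=0$ (Stone, 1982; Chhor et al., 2024) and $r^{2(1\wedge\beta)}+\varepsilon_n^2$ in general (Peng and Yang, 2025).

### 2.3 Interpolating networks

Fix $\delta\ge0$. Let $\mathcal I(\delta)$ be the set of estimators with $\max_i|\hat f(X_i)-Y_i|\le\delta$ almost surely. Theorems 1 and 2 of Peng and Yang (2026) show that the minimax rate over $\mathcal I(\delta)$ is
$$r^{2(1\wedge\beta)}+\varepsilon_n^2+\int_{\mathcal X}\mathbb E\max_{i:X_i\in B_p(x,r)}(|\xi_i|-\delta)_+^2\,dx.$$
Given that $N$ design points lie in the ball, the expected maximum is of order $\log(1+N)$. Since $N$ is binomial with mean of order $nr^d$, this rate can be written as
$$\inf_{\hat f\in\mathcal I(\delta)}\sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f,f^*)\asymp\Phi_n(r):=r^{2(1\wedge\beta)}+\varepsilon_n^2+\log(1+nr^d).\tag{2.1}$$

The shallow networks of width $m$ form the class
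$$\mathcal N_m=\Big\{x\mapsto w_0\cdot x+b_0+\sum_{j=1}^ma_j(w_j\cdot x+b_j)_+\ :\ a_j,b_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.$$
Let $\mathcal R_{n,m}(r)$ be the minimax risk in (2.1) when $\hat f$ must also take values in $\mathcal N_m$.

Approximating the regression function is not an obstacle. By Corollary 2.4 of Yang and Zhou (2023), a Hölder ball of order $\alpha<(d+3)/2$ on the unit Euclidean ball is uniformly approximated by sums of $N$ ReLU neurons with error $O(N^{-\alpha/d})$. Extending from the cube, rescaling, and taking $\alpha=\beta\wedge(d/2)$ gives
$$\sup_{f\in\mathcal H(\beta,L)}\ \inf_{g\in\mathcal N_n}\ \sup_{\mathcal X}|f-g|\lesssim\varepsilon_n,\tag{2.2}$$
and $g$ needs no affine term. We ask:

**Q1.** What is the order of $\mathcal R_{n,m}(r)$?

**Q2.** What width is needed to attain $\Phi_n(r)$, and does depth change the answer?

## 3 Main results

### 3.1 Minimax rates

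The lower bound holds simultaneously for all networks that fit the data, and at every regression function.

**Theorem 1 (Lower bound).** *Fix $\delta\ge0$ and $0<\tau\le\sigma^2$. There is $c>0$ such that the following holds with probability tending to one over $(X_i,\xi_i)_{i\le n}$. For all $f^*\in\mathcal H(\beta,L)$, $m\ge n$ and $0\le r\le1$, every $f\in\mathcal N_m$ with*
$$\max_i|f(X_i)-Y_i|\le\delta\qquad\text{or}\qquad\frac1n\sum_{i=1}^n[f(X_i)-Y_i]^2\le\sigma^2-\tau\tag{3.1}$$
*satisfies*
$$\mathcal L_r(f,f^*)+\varepsilon_n^2\ \ge\ \frac{c}{(\log n)^{2d+5}}\Big(\frac nm\Big)^2(nr\wedge1).$$

When $m$ is much larger than $n$, counting parameters gives no obstruction, so the proof is geometric. We expand the network as a mixture of indicators of slabs. A slab wider than $1/n$ contains many errors, which cancel, so wide slabs cannot fit the noise at a small loss. Narrow slabs contain few design points, and a typical point is served by only about $m/n$ of them. One of these must then carry a height of about $n/m$ along a whole hyperplane. The attacker can reach these hyperplanes from a set of volume about $nr\wedge1$.

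This description suggests a matching estimator. Let $m\ge7n$ and $k=\lfloor(m/n-4)/3\rfloor$, so that $k\ge m/(10n)$.

**Step 1.** Construct an estimator $\hat g\in\mathcal N_n$, bounded on $\mathcal X$ by a constant, such that
$$\sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat g,f^*)\lesssim r^{2(1\wedge\beta)}+\varepsilon_n^2\quad\text{for all }r.\tag{3.2}$$

**Step 2.** Set $e_i=Y_i-\hat g(X_i)$, $\bar e=1+n^{-1}\sum_i|e_i|$ and $k_i=1+\lfloor k|e_i|/\bar e\rfloor$. Divide the $i$th residual among $k_i$ thin ridges through $X_i$:
$$\hat f_m(x)=\hat g(x)+\sum_{i=1}^n\frac{e_i}{k_i}\sum_{j=1}^{k_i}\Big(1-\frac{|\theta_{ij}\cdot(x-X_i)|}{\lambda}\Big)_+.\tag{3.3}$$
The $\theta_{ij}$ are generic unit vectors within $n^{-2}$ of the first coordinate vector, and $\lambda>0$ is small. Section A.2 specifies these choices and $\hat g$.

Because the directions are generic, at most $d$ ridges overlap away from the design points. Because they are nearly parallel, the ridges through $X_i$ together expose hardly more volume to the attacker than one ridge does.

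**Theorem 2 (Upper bound).** *For $m\ge7n$, the estimator $\hat f_m$ takes values in $\mathcal N_m$, interpolates exactly, and does not depend on $r$ or $p$. For all $0\le r\le1$,*
$$\sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f_m,f^*)\lesssim\Phi_n(r)+\Big(\frac nm\Big)^2(nr\wedge1).$$

Taking expectations in Theorem 1 and using (2.1), we answer Q1. For $m\ge7n$,
$$\Phi_n(r)+\frac{(n/m)^2(nr\wedge1)}{(\log n)^{2d+5}}\ \lesssim\ \mathcal R_{n,m}(r)\ \lesssim\ \Phi_n(r)+\Big(\frac nm\Big)^2(nr\wedge1).\tag{3.4}$$
The left inequality holds for all $m\ge n$.

**Remark 1.** Theorem 1 extends to any fixed continuous piecewise linear activation with finitely many pieces. Such a neuron is an affine function plus a bounded number of ReLU neurons.

### 3.2 Phase transitions

Up to the logarithmic factor, (3.4) has three regimes.

| Attack radius | All interpolators | Shallow interpolators of width $m$ |
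|---|---|---|
| $r\le n^{-1}$ | $\varepsilon_n^2$ | $\varepsilon_n^2+n^3r/m^2$ |
| $n^{-1}\le r\le n^{-1/d}$ | $r^{2(1\wedge\beta)}+\varepsilon_n^2+nr^d$ | $r^{2(1\wedge\beta)}+\varepsilon_n^2+nr^d+(n/m)^2$ |
| $r\ge n^{-1/d}$ | $\log(1+nr^d)$ | $\log(1+nr^d)$ |

Comparing the two terms in (3.4) gives the critical width
$$m_n^*(r)=n\max\Big\{1,\sqrt{(nr\wedge1)/\Phi_n(r)}\Big\}.$$

**Corollary 1 (Critical width).** *If $m\ge7m_n^*(r)$, then $\mathcal R_{n,m}(r)\asymp\Phi_n(r)$. Conversely, if $m\ge n$ and $\mathcal R_{n,m}(r)\lesssim\Phi_n(r)$, then $m\gtrsim m_n^*(r)/(\log n)^{d+5/2}$. Moreover,*
$$\sup_{0\le r\le1}m_n^*(r)\asymp m_n^*(1/n)\asymp n^{\frac{3\beta+d}{2\beta+d}}.$$

The last display follows from $\Phi_n(r)\ge\varepsilon_n^2$ and $\Phi_n(1/n)\asymp\varepsilon_n^2$. The exponent increases to $3/2$ with $\beta$. Smoother targets thus require wider networks, because the ridges must be hidden beneath a smaller estimation error.

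### 3.3 Loss of the blessing of dimensionality

Take $m=Kn$ for a fixed integer $K\ge7$. The additional term is then of order $nr\wedge1$. For $r\le1/n$, this is the cost of unrestricted interpolation in dimension one. At $r=1/n$, the best interpolator still has risk of order $\varepsilon_n^2$, while every shallow interpolator of this width has worst-case risk at least $c(\log n)^{-2d-5}$. The exponent of the critical radius no longer improves with $d$.

The curse of sample size described by Peng and Yang (2026) also arrives earlier. At fixed $m$ and $r$, the additional term grows like $n^3$ until $n=1/r$, and like $n^2$ afterwards. It can dominate while unrestricted interpolators still benefit from more data.

### 3.4 Implications for deeper networks

A second hidden layer can form spikes directly, as in Mücke and Steinwart (2025). This completes the answer to Q2.

**Corollary 2 (Depth separation).** *There is an exactly interpolating ReLU network estimator with two hidden layers and at most $(2d+4)n$ neurons whose worst-case risk is $O(\Phi_n(r))$ for all $0\le r\le1$. With one hidden layer, the same guarantee requires width at least $c\,n^{(3\beta+d)/(2\beta+d)}/(\log n)^{d+5/2}$.*

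## 4 Discussion

The damage of interpolation has a part common to all estimators and a part due to the architecture. For shallow ReLU networks, the second part decays quadratically in the number of neurons per observation.

Our bounds differ by a factor $(\log n)^{2d+5}$. In particular, at linear width and $r=1/n$ we exclude every polynomial rate, but we do not prove inconsistency. The dimension and the tolerance $\delta$ are fixed, and our treatment of unbounded weights uses piecewise linearity. Finally, Theorem 2 concerns a constructed estimator. Whether gradient descent finds comparably robust interpolators at the critical width remains open.

## Appendix

## A.1 Proof of Theorem 1

A *slab* of width $\rho$ is a set $\{x:|\theta\cdot x-t|\le\rho/2\}$ with $\|\theta\|=1$. For an affine function $u(x)=w\cdot x+b$, put $\|u\|=\|w\|+|b|$. Let $\mathcal X_\kappa=[\kappa,1-\kappa]^d$, where $0<\kappa<1/8$ is fixed and will be chosen at the end. Constants may depend on $\kappa$. Define
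$$M_\eta f(x)=\sup_{x'\in\mathcal X\cap B_2(x,\eta)}|f(x')|,\qquad x\in\mathcal X.$$
Function norms are taken with respect to Lebesgue measure.

### A.1.1 Reduction to a correlation bound

**Proposition 1.** *Let $\zeta_i$ be i.i.d., symmetric, bounded by $b$, and independent of the design. Let $T$ denote truncation to $[-b,b]$, and fix $\tau'>0$. With probability tending to one, the following holds for all $n\le m\le2n^2$, $n^{-3}\le\eta\le n^{-1}$ and $f\in\mathcal N_m$. If*
$$\|M_\eta f\|_2^2\le\frac{n^3\eta}{m^2(\log n)^{2d+5}},\tag{A.1}$$
*then $n^{-1}\sum_i\zeta_iT(f(X_i))\le\tau'$.*

We first deduce Theorem 1. Write $v_i=f(X_i)-f^*(X_i)$.

For the first condition in (3.1), take $b=1$ and $\zeta_i=\operatorname{sgn}(\xi_i)1\{|\xi_i|\ge\delta+1\}$. Then $\zeta_iT(v_i)=|\zeta_i|$.

For the second, take $\zeta_i=\xi_i1\{|\xi_i|\le b\}$, with $b$ so large that $\mathbb E\zeta_i^2>\sigma^2-\tau/2$. Then $(\xi_i-v_i)^2\ge\zeta_i^2-2\zeta_iT(v_i)$.

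In either case, the law of large numbers gives a constant $c'>0$ such that, with probability tending to one, every such $f$ has $n^{-1}\sum_i\zeta_iT(v_i)\ge c'$.

If $m>n^2$ or $r<n^{-2}$, then $(n/m)^2(nr\wedge1)\le1/n\le\varepsilon_n^2$ and there is nothing to prove. Otherwise put $\eta=(r\wedge n^{-1})/\sqrt d$, so that $B_2(x,\eta)\subseteq B_p(x,r)$. Choose $g^*\in\mathcal N_n$ within $C\varepsilon_n$ of $f^*$ by (2.2), and set $f_0=f-g^*\in\mathcal N_{2m}$. Then $n^{-1}\sum_i\zeta_iT(f_0(X_i))>c'/2$. Proposition 1 with $\tau'=c'/2$ gives
$$\frac{n^3\eta}{4m^2(\log n)^{2d+5}}<\|M_\eta f_0\|_2^2\lesssim\mathcal L_r(f,f^*)+\eta^{2(1\wedge\beta)}+\varepsilon_n^2.$$
Since $\eta^{1\wedge\beta}\le\varepsilon_n$, Theorem 1 follows. It remains to prove the proposition.

### A.1.2 Removing the large weights

Call $g$ a *quotient* if
$$g=\frac{|u|-|u'|}{\|u-u'\|},$$
where $u\ne u'$ are affine, their gradients have norm at least one, and $\|u\|,\|u'\|\le3+2\sqrt d$. Every quotient satisfies $|g|\le\sqrt d$ on $\mathcal X$.

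**Lemma 1.** *If $f\in\mathcal N_m$ and $\sup_{\mathcal X}|f|\le B$, then $f=\sum_jc_jg_j$ on $\mathcal X_\kappa$, with at most $m+1$ quotients $g_j$ and $\sum_j|c_j|\le CBm^5$.*

*Proof.* Since $t_+=(t+|t|)/2$, we can write $f$ as an affine function plus $\sum_ja_j|u_j|$. Here there are at most $m$ functions $u_j$, with unit gradients $w_j$ and distinct zero sets. Join $j$ and $k$ if $\min_\pm\|u_j\pm u_k\|\le c_0/m$, where $c_0$ is a small constant. If no zero set in a connected component meets $\mathcal X_\kappa$, that component contributes an affine function on $\mathcal X_\kappa$.

Consider any other component $J$. Say $1\in J$ and $u_1(x_0)=0$ with $x_0\in\mathcal X_\kappa$, and put $v=w_1$. After changes of sign, $\|u_j-u_1\|\le c_0$ for $j\in J$. Rescale these $u_j$, and their coefficients, so that $w_j\cdot v=1$. Then $\|w_j\|\ge1$ and $\|u_j-u_1\|\le Cc_0\le1/2$.

For $y\perp v$ with $\|y\|\le\kappa/2$, the segment $\{x_0+y+tv:|t|\le\kappa/2\}$ lies in $\mathcal X$. For $j\in J$, the function $u_j$ vanishes on it at $t_j=-u_j(x_0+y)$, and $|t_j|\le\kappa/4$ if $c_0$ is small.

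*Separating the kinks.* For $j\in J$ and any $k\ne j$, put $\nu_{jk}=u_k-(w_k\cdot v)u_j$. This function is constant along $v$, and
$$u_k(x_0+y+t_jv)=\nu_{jk}(x_0+y).$$
If $k\in J$, then $\nu_{jk}=u_k-u_j$. If $k\notin J$, then $\|\nu_{jk}\|\ge c/m$. Indeed, in the original normalization $\nu_{jk}=u_k-\lambda u_j$ for some $\lambda$, and $\big||\lambda|-1\big|\le\|\nu_{jk}\|$. Hence $c_0/m<\min_\pm\|u_k\pm u_j\|\le C\|\nu_{jk}\|$.

Draw $y$ uniformly from its disc. Any nonzero affine $\nu$ that is constant along $v$ satisfies
$$\mathbb P\{|\nu(x_0+y)|\le a\|\nu\|\}\le Ca\qquad(a>0).$$
If $\|\nabla\nu\|\ge|\nu(x_0)|$, this follows because the one-dimensional marginals of the disc have bounded density. Otherwise it follows from $|\nu(x_0+y)|\ge|\nu(x_0)|/2\ge c\|\nu\|$.

By a union bound, we can fix $y$ with $|\nu_{jk}(x_0+y)|\ge c\|\nu_{jk}\|/m^2$ for all these pairs. As $|w_k\cdot v|\le1$, any zero of $u_k$ on the line is at distance at least $c\|\nu_{jk}\|/m^2$ from $t_j$.

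*Bounding partial sums.* Let $I\subseteq J$ and $0<\ell\le1$ satisfy $\|u_j-u_k\|\ge\ell$ for all $j\in I$ and $k\in J\setminus I$. Put $a=c\ell/m^3$ with $c$ small. The $a$-neighborhood of $\{t_j:j\in I\}$ lies in $[-\kappa/2,\kappa/2]$ and contains no kink indexed outside $I$.

This neighborhood consists of at most $m$ intervals. Each begins and ends with a stretch of length $a$ on which $t\mapsto f(x_0+y+tv)$ is affine, with slope at most $2B/a$ in absolute value. The slope jumps inside the neighborhood add up to $2\sum_{j\in I}a_j$. Therefore
$$\Big|\sum_{j\in I}a_j\Big|\le\frac{2mB}{a}\le\frac{CBm^4}{\ell}.\tag{A.2}$$

*Telescoping.* Take a minimum spanning tree of $J$ for the distances $\|u_j-u_k\|$, rooted at $1$. For $j\ne1$, let $j^-$ be its parent and $I_j$ the subtree rooted at $j$. Then
$$\sum_{j\in J}a_j|u_j|=\Big(\sum_{j\in J}a_j\Big)(|2u_1|-|u_1|)+\sum_{j\in J\setminus\{1\}}\Big(\sum_{k\in I_j}a_k\Big)(|u_j|-|u_{j^-}|).$$
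By minimality, the distance between $I_j$ and $J\setminus I_j$ is $\|u_j-u_{j^-}\|$. So (A.2) shows that this is a combination of $|J|$ quotients with coefficients at most $CBm^4$.

After summing over components, an affine remainder is left on $\mathcal X_\kappa$. It is bounded there by $CBm^5$, so its norm is at most $CBm^5$. Finally, an affine $\nu$ with $\|\nu\|=1$ equals the quotient $|u+\nu|-|u|$ on $\mathcal X$, where $u(x)=2x_1+\sqrt d$. ∎

### A.1.3 An expansion into slabs

Let $s=\lceil(4d+22)\log n\rceil$. Let $B_k$ be the $k$-fold convolution of $1_{[-1/2,1/2]}$, and set
$$H=(-1/4)^sB_{2s+1},\qquad h=H^{(2s)},\qquad h_2=h*B_1.$$
These functions are supported in $[-s-1,s+1]$. Since $B_k'=B_{k-1}(\cdot+\frac12)-B_{k-1}(\cdot-\frac12)$, we have $\|H^{(k)}\|_1\le1$ for $k\le2s$, and $\|h\|_\infty\le1$. In Section A.1, hats denote Fourier transforms. We have
$$\hat h(a)=\sin^{2s}(a/2)\,\frac{\sin(a/2)}{a/2},\qquad\hat h_2(a)=\sin^{2s}(a/2)\Big(\frac{\sin(a/2)}{a/2}\Big)^2.$$
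Define $\gamma$ by $\gamma\int_0^\infty\hat h_2(a)a^{-d}da=\pi(2\pi)^{-d}$. Restricting the integral to $|a-\pi|\le s^{-1/2}$ shows that $\gamma\le C\sqrt s$.

For a bounded, compactly supported $G$ and a unit vector $\theta$, put
$$W_\rho G(\theta,t)=\frac1\rho\int G(y)\,h\Big(\frac{\theta\cdot y-t}{\rho}\Big)dy,$$
$$P_\rho G(x)=\gamma\rho^{-d}\iint W_\rho G(\theta,t)\,1\{|\theta\cdot x-t|\le\rho/2\}\,dt\,d\theta.\tag{A.3}$$

The Fourier transform of $W_\rho G(\theta,\cdot)$ at $a$ is $\hat G(a\theta)\hat h(\rho a)$. Plancherel's identity, polar coordinates and $|\hat h(a)|^2\le|a|^{d-1}$ give
$$\|W_\rho G\|_2^2\le C\rho^{d-1}\|G\|_2^2.\tag{A.4}$$
Polar coordinates also give
$$P_\rho G(x)=\frac\gamma\pi\int\hat G(\omega)e^{i\omega\cdot x}\,\frac{\hat h_2(\rho\|\omega\|)}{(\rho\|\omega\|)^{d-1}}\,d\omega.$$
Thus, if $G$ is continuous and $\hat G$ is integrable, Fubini's theorem yields the absolutely convergent expansion
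$$G(x)=\int_0^\infty P_\rho G(x)\,\frac{d\rho}\rho.\tag{A.5}$$

The operator $P_\rho$ is convolution with $\rho^{-d}\psi(\cdot/\rho)$, where
$$\psi(y)=\gamma\int h_2(\theta\cdot y)\,d\theta=C_d\,\gamma\int_{-1}^1h_2(\|y\|t)(1-t^2)^{(d-3)/2}dt.$$
If $\|y\|\ge4s$, the last integrand is supported in $|t|\le1/2$. Integrating by parts $3d$ times gives
$$|\psi(y)|\le C\gamma\|y\|^{-3d-1}\qquad(\|y\|\ge4s).\tag{A.6}$$

We use two smooth cutoffs with values in $[0,1]$. The first, $\chi_1$, equals one on $\mathcal X_{2\kappa}$ and is supported in $\mathcal X_\kappa$. The second, $\chi_0$, equals one on $B_2(0,\kappa/2)$ and is supported in $B_2(0,\kappa)$. Each is obtained by convolving an indicator $2s$ times with a fixed mollifier scaled to radius $\kappa/(8s)$. Placing one derivative on each factor shows that both satisfy
$$|\partial_v^k\chi|\le(Cs\|v\|)^k,\qquad k\le2s.\tag{A.7}$$

For an affine $u$ with gradient $w$, put
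$$w^\perp=w-(w\cdot\theta)\theta,\qquad\Delta_{\theta,t}(u)=\|w^\perp\|+|u(t\theta)|.$$
This seminorm measures the size of $u$ on the hyperplane $\theta\cdot y=t$.

**Lemma 2.** *Let $g=(|u|-|u'|)/\ell$, where $\|u\|,\|u'\|\le C$ and $\|u-u'\|\le C\ell$. Let $\chi\in\{\chi_0,\chi_1\}$, $s\rho\le1$ and $\Delta=\Delta_{\theta,t}(u)\wedge\Delta_{\theta,t}(u')$. There is a constant $C_1$ such that*
$$|W_\rho(\chi g)(\theta,t)|\le C\min\{1,\,C_1s\rho/\Delta\}^{2s}.$$

*Proof.* The bound $C$ is immediate, so assume $\Delta\ge C_1s\rho$ with $C_1$ large. The integration takes place in the convex set
$$S=\{y:\|y\|\le\sqrt d,\ |\theta\cdot y-t|\le2s\rho\}.$$
We may assume that $S$ is nonempty. Then $|t|\le\sqrt d+2$ and $\Delta_u:=\Delta_{\theta,t}(u)\le C$. Note that
$$u(y)=u(t\theta)+w^\perp\cdot y+(w\cdot\theta)(\theta\cdot y-t),\tag{A.8}$$
so $|u|\le C\Delta_u$ on $S$.

If $\|w^\perp\|\ge\Delta_u/(4\sqrt d)$, take $v=\theta-(w\cdot\theta)w^\perp/\|w^\perp\|^2$, so that $u$ is constant along $v$. Otherwise (A.8) shows that $u$ has no zero in $S$, and we take $v=\theta$. In both cases $v\cdot\theta=1$, $\|v\|\le C/\Delta_u$, and $\operatorname{sgn}u$ is constant along $v$ within $S$.

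For any affine $\nu$, integrate by parts $2s$ times along $v$. Since
$$\partial_v^{2s}(\chi\nu)=\nu\,\partial_v^{2s}\chi+2s(\partial_v\nu)\,\partial_v^{2s-1}\chi,$$
(A.7) gives
$$|W_\rho(\chi\nu\operatorname{sgn}u)(\theta,t)|\le C\Big(\frac{Cs\rho}{\Delta_u}\Big)^{2s}\Big(\sup_S|\nu|+\Delta_u|\partial_v\nu|\Big).\tag{A.9}$$
The last factor is at most $C\|\nu\|$. For $\nu=u$ it is at most $C\Delta_u$, because $|\partial_vu|\le C$.

If $\ell\ge c\Delta$, apply (A.9) to $|u|$ and $|u'|$ separately. Each contributes at most $C\Delta(Cs\rho/\Delta)^{2s}$, and division by $\ell$ proves the claim.

If $\ell<c\Delta$ with $c$ small, every $u_\lambda=u'+\lambda(u-u')$ with $0\le\lambda\le1$ has $\Delta_{\theta,t}(u_\lambda)\ge\Delta/2$. Apply (A.9) inside the identity
$$g=\int_0^1\frac{u-u'}\ell\,\operatorname{sgn}(u_\lambda)\,d\lambda.\qquad∎$$

### A.1.4 Splitting the network

Let $\mathcal E$ be the event that, for every $\rho>0$, every slab of width $\rho$ contains at most $C(n\rho+\log n)$ design points. By rounding its normal and its boundaries, any slab can be covered within $\mathcal X$ by one of $n^{O(1)}$ fixed slabs, wider by at most $C/n$. Chernoff's inequality and a union bound give $\mathbb P(\mathcal E)\to1$. From now on we work on $\mathcal E$, and all bounds are uniform in $m$, $\eta$ and $f$.

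Let $f$ satisfy (A.1). Then $\|M_\eta f\|_2\le1$. Integrating over the $\eta$-ball at a maximizer of $|f|$ gives $\sup_{\mathcal X}|f|\le C\eta^{-d/2}\le n^{2d}$. By Lemma 1 and the choice of $s$,
$$f=\sum_jc_jg_j\ \text{ on }\mathcal X_\kappa,\qquad g_j=\frac{|u_j|-|u_j'|}{\ell_j},\qquad e^{-s/2}\sum_j|c_j|\le\frac Cn.\tag{A.10}$$

Put $F=\chi_1f$. This is a finite sum of terms $\chi_1(y)\phi(w\cdot y)$, with $\phi$ continuous, piecewise linear and compactly supported. Both $\hat\chi_1$ and $\hat\phi$ are integrable, so $\hat F$ is integrable. By (A.5), $F=F_{\rm wide}+F_{\rm nar}$, where
$$F_{\rm wide}=\Big(2\int_{1/(2n)}^{1/n}+\int_{1/n}^\infty\Big)P_\rho F\,\frac{d\rho}\rho,\qquad F_{\rm nar}=\int_0^{1/n}(2P_{\rho/2}F-P_\rho F)\,\frac{d\rho}\rho.$$
The combination in $F_{\rm nar}$ is chosen to cancel neurons whose zero sets pass through the evaluation point.

### A.1.5 Wide slabs

For $z\in\mathbb R^n$, define
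$$D(z)=\sup_{\rho\ge1/(2n)}\ \sup_{\text{slabs }S\text{ of width }\rho}\ \frac1{\sqrt{n\rho}}\Big|\sum_{i:X_i\in S}z_i\Big|.$$

**Lemma 3.** *For every $z\in\mathbb R^n$, $\ \big|\sum_iz_iF_{\rm wide}(X_i)\big|\le Cn(\log n)^{-2}D(z)$.*

*Proof.* By (A.3), for $\rho\ge1/(2n)$,
$$\Big|\sum_iz_iP_\rho F(X_i)\Big|\le\gamma\rho^{-d}\sqrt{n\rho}\,D(z)\,\|W_\rho F\|_1.\tag{A.11}$$

Suppose first that $s\rho\le1$, so that only $|t|\le\sqrt d+2$ matters. If $\|\nabla u\|\ge1$, the set of such $(\theta,t)$ with $\Delta_{\theta,t}(u)\le a$ has measure at most $Ca^d$. Indeed, for $a\le1/2$, the vector $\theta$ lies in two caps of radius $Ca$, and then $t$ lies in an interval of length $Ca$. For larger $a$ the bound is trivial.

Take $a=eC_1s\rho$. By Lemma 2 and (A.10), outside a set of measure $Cm(s\rho)^d$,
$$|W_\rho F|\le Ce^{-2s}\sum_j|c_j|\le Cn^{-6d}.$$
Cauchy–Schwarz and (A.4) now give
$$\|W_\rho F\|_1\le Cs^{d/2}\sqrt m\,\rho^{d-1/2}\|F\|_2+Cn^{-6d}.$$
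This also holds for $1/s<\rho\le1$, where the whole support of $W_\rho F$ has measure at most $Cs\rho\le C(s\rho)^d$. For $\rho>1$, use $\|W_\rho F\|_1\le C\|F\|_1\le C$.

Integrating (A.11) against $d\rho/\rho$ bounds the sum in the lemma by
$$CD(z)\big[s^{(d+3)/2}\sqrt{mn}\,\|F\|_2+\sqrt{sn}\big].$$
By (A.1), $\|F\|_2\le(n/m)(\log n)^{-d-5/2}$. Since $m\ge n$ and $d\ge2$, the lemma follows. ∎

### A.1.6 Narrow slabs

Define
$$N(x)=\sup\Big\{\int_\Pi|F|\ :\ \Pi\text{ is a hyperplane with }\operatorname{dist}(x,\Pi)\le2s/n\Big\},$$
where the integral is with respect to surface measure.

**Lemma 4.** *There is a function $K\ge0$ with $\sum_iK(X_i)\le Cms$ such that, uniformly over $x\in\mathcal X_{3\kappa}$,*
$$|F_{\rm nar}(x)|\le Cs^{d+1/2}K(x)N(x)+o(1).$$

*Proof.* Define
$$A_xG(y)=G(x+y/2)+G(x-y/2)-\tfrac12G(x+y)-\tfrac12G(x-y).$$
The kernel $\psi$ is even, so a change of variables gives $P_\rho(A_xF)(0)=2P_{\rho/2}F(x)-P_\rho F(x)$.

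The function $(1-\chi_0)A_xF$ vanishes on $B_2(0,\kappa/2)$ and has $L_1$ norm at most $Cn^{2d}$. By (A.6), its contribution to $F_{\rm nar}(x)$ is at most $C\gamma n^{2d}\int_0^{1/n}\rho^{2d}d\rho=o(1)$. Hence
$$|F_{\rm nar}(x)|\le\gamma\int_0^{1/n}\!\!\int V(\rho,\theta)\,\frac{d\theta\,d\rho}{\rho^d}+o(1),\qquad V(\rho,\theta)=\sup_{|t|\le\rho/2}|W_\rho(\chi_0A_xF)(\theta,t)|.\tag{A.12}$$
Integrating first over the hyperplanes normal to $\theta$, and using $\|h\|_1\le1$, shows that
$$V\le CN(x).\tag{A.13}$$

On the support of $\chi_0$ we have $A_xF=\sum_jc_jA_xg_j$. Thus $V\le\sum_j|c_j|V_j$, where $V_j$ is defined like $V$ with $g_j$ in place of $F$. We bound $V_j$ in two ways.

*Decay in direction.* Put
$$\Delta_j(\theta)=\min_{u\in\{u_j,u_j'\}}\big(\|(\nabla u)^\perp\|+|u(x)|\big).$$
Apply Lemma 2 to $y\mapsto g_j(x+\lambda y)$ for $\lambda=\pm1,\pm\frac12$. For $|t|\le\rho/2$, the corresponding $\Delta$ is at least $\Delta_j/2-C\rho$. So for a large constant $C_2$,
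$$V_j\le CU_j^{2s},\qquad U_j:=\min\{1,\,C_2s\rho/\Delta_j\}.\tag{A.14}$$

*Decay in scale.* Put $\rho_j=\ell_j+\min\{|u_j(x)|,|u_j'(x)|\}$. We claim that
$$V_j\le CsZ_j,\qquad Z_j:=\min\{\rho/\rho_j,\ \rho_j/\rho\}.\tag{A.15}$$
For an affine $u$ with gradient $w$,
$$A_x|u|(y)=\max\{|w\cdot y|,2|u(x)|\}-\max\{|w\cdot y|,|u(x)|\},$$
which vanishes when $|w\cdot y|\ge2|u(x)|$. Both $|u_j(x)|$ and $|u_j'(x)|$ are at most $C\rho_j$. So the bounded function $\chi_0A_xg_j$ is supported on a set of volume at most $C\rho_j$, and $V_j\le C\rho_j/\rho$.

If $\ell_j\ge\rho_j/2$, this function has Lipschitz constant at most $Cs/\rho_j$, and one integration by parts along $\theta$ gives $V_j\le Cs\rho/\rho_j$. If $\ell_j<\rho_j/2$, then $\Delta_j\ge\rho_j/2$, and (A.14) gives the same bound. This proves (A.15).

*The active region.* Call $j$ active at $(\rho,\theta)$ if $U_j\ge e^{-1}$ and $Z_j\ge e^{-2s}$. Then $\theta$ lies in four caps of radius $Cs\rho$, and $\log\rho$ lies in an interval of length $4s$. So the region where $j$ is active has measure at most $Cs^d$ under $\rho^{-d}d\theta\,d\rho$. It meets $\{\rho\le1/n\}$ only if
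$$\min\{|u_j(x)|,|u_j'(x)|\}\le eC_2s/n.$$
Let $K(x)$ be the number of indices $j$ satisfying this inequality. On $\mathcal E$, each $j$ is counted at no more than $Cs$ design points, so $\sum_iK(X_i)\le Cms$. By (A.13), the region where some index is active contributes at most $C\gamma s^dK(x)N(x)$ to (A.12).

*The remaining region.* Where $j$ is inactive, the geometric mean of (A.14) and (A.15) gives
$$V_j\le CsU_j^sZ_j^{1/2}\le Cse^{-s/2}U_j^dZ_j^{1/4}.$$
Moreover, $\int U_j^d\,d\theta\le C(s\rho)^{d-1}$ and $\int_0^\infty Z_j^{1/4}d\rho/\rho=8$. By (A.10), the region where no index is active contributes at most
$$C\gamma s^de^{-s/2}\sum_j|c_j|=o(1).\qquad∎$$

**Lemma 5.** *We have $\sum_iN(X_i)^2\le Cs\,\eta^{-1}\|M_\eta f\|_2^2$.*

*Proof.* Choose a hyperplane $\Pi_i$ within $2s/n$ of $X_i$ with $\int_{\Pi_i}|F|\ge N(X_i)/2$. Let $S_i$ be its $\eta$-neighborhood in $\mathcal X$. Since $F$ is supported in $\mathcal X_\kappa$ and $\eta<\kappa$, integration in the normal direction gives
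$$N(X_i)\le\eta^{-1}\int_{S_i}M_\eta f.$$

Let $\vartheta_{ij}\in[0,\pi/2]$ be the angle between $\Pi_i$ and $\Pi_j$. The volume of $S_i\cap S_j$ is at most $C\min\{\eta,\eta^2/\vartheta_{ij}\}$. If $S_j$ meets $S_i$, then $\operatorname{dist}(X_j,\Pi_i)\le C(\vartheta_{ij}+s/n)$. Hence, on $\mathcal E$ and for $\vartheta\ge s/n$, at most $Cn\vartheta$ of the sets $S_j$ meet $S_i$ at an angle at most $\vartheta$. Summing over dyadic angles,
$$\sum_j\operatorname{vol}(S_i\cap S_j)\le Cs\eta+Cn\eta^2\log n\le Cs\eta.$$
The Gram matrix of the indicators $1_{S_i}$ therefore has operator norm at most $Cs\eta$. Thus $\sum_i\big(\int_{S_i}M_\eta f\big)^2\le Cs\eta\|M_\eta f\|_2^2$, which proves the lemma. ∎

### A.1.7 Completing the proof of Proposition 1

Use $\min\{1,a\}\le a^{2/3}$, Hölder's inequality, Lemmas 4 and 5, and (A.1):
$$\begin{aligned}\sum_{i:X_i\in\mathcal X_{3\kappa}}\min\{1,|F_{\rm nar}(X_i)|\}&\le o(n)+Cs^{(2d+1)/3}\Big(\sum_iK(X_i)\Big)^{2/3}\Big(\sum_iN(X_i)^2\Big)^{1/3}\\&\le o(n)+C\big(s^{2d+4}m^2\eta^{-1}\|M_\eta f\|_2^2\big)^{1/3}=o(n).\end{aligned}\tag{A.16}$$

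Let $\mathcal V$ be the set of $v\in\mathbb R^n$ such that $|z\cdot v|\le Cn(\log n)^{-2}D(z)$ for all $z$, with the constant of Lemma 3. This set depends only on the design. It contains zero and all the vectors $(F_{\rm wide}(X_i))_{i\le n}$.

Write $\zeta_i=\epsilon_i|\zeta_i|$ with independent random signs $\epsilon_i$. Slabs form a VC class, so they cut out $n^{O(1)}$ subsets of the design. On $\mathcal E$, a slab of width $\rho\ge1/(2n)$ contains at most $Cn\rho\log n$ design points. The sub-Gaussian maximal inequality therefore gives $\mathbb E_\epsilon D(\epsilon)\le C\log n$.

The maps $t\mapsto|\zeta_i|T(t)$ are $b$-Lipschitz and vanish at zero. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12),
$$\mathbb E_\epsilon\sup_{v\in\mathcal V}\Big|\sum_i\zeta_iT(v_i)\Big|\le2b\,\mathbb E_\epsilon\sup_{v\in\mathcal V}|\epsilon\cdot v|\le\frac{Cn}{\log n}.$$
By Markov's inequality, the supremum on the left is at most $n/\sqrt{\log n}$ with probability tending to one.

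On $\mathcal X_{3\kappa}$ we have $f=F_{\rm wide}+F_{\rm nar}$, so $|T(f)-T(F_{\rm wide})|\le\min\{2b,|F_{\rm nar}|\}$ there. Together with (A.16), this gives
$$\frac1n\sum_i\zeta_iT(f(X_i))\le o(1)+\frac{2b^2}n\,\#\{i:X_i\notin\mathcal X_{3\kappa}\},$$
uniformly over all $f$ satisfying (A.1). Choose $\kappa$ so that $2b^2\,\mathbb P(X_1\notin\mathcal X_{3\kappa})<\tau'/2$. The law of large numbers completes the proof. ∎

## A.2 Proof of Theorem 2

*The base estimator.* Fix a finite sup-norm $\varepsilon_n$-net of $\mathcal H(\beta,L)$ contained in that class. Take an estimator $\check f$ with worst-case standard risk $O(\varepsilon_n^2)$, and let $\tilde f$ be the net element closest to it in $L_2(\mathcal X)$. Hou et al. (2026) use a similar projection for Sobolev classes. Then
$$\|\tilde f-f^*\|_2\le2\|\check f-f^*\|_2+\varepsilon_n.$$
Assign to each net element a fixed approximant from (2.2), and let $\hat g$ be the one assigned to $\tilde f$. It is bounded by a constant. For $x'\in\mathcal X\cap B_p(x,r)$,
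$$|\hat g(x')-f^*(x)|\le C\varepsilon_n+Cr^{1\wedge\beta}+|\tilde f(x)-f^*(x)|,$$
which proves (3.2).

*The ridges.* We have $\sum_ik_i\le n(k+1)$ and $|e_i|/k_i\le\bar e/k$. Since $(1-|t|)_+=(t+1)_+-2t_++(t-1)_+$, the width of (3.3) is at most $n+3n(k+1)\le m$.

The design points are almost surely distinct. Choose the hyperplanes $\{\theta_{ij}\cdot(x-X_i)=0\}$ one at a time. Require a new hyperplane through $X_i$ to contain no other design point. Require it also to contain no nonempty intersection of one or more earlier hyperplanes, except possibly $\{X_i\}$. These conditions exclude finitely many proper great subspheres of normals. We take the first admissible $\theta_{ij}$ in a fixed dense sequence in the prescribed cap, which is a measurable choice.

No point outside the design lies on more than $d$ of these hyperplanes, because each successive hyperplane through it lowers the dimension of their intersection. By compactness, we can choose first $a$ and then $\lambda$, both in $(0,n^{-2}]$, so that the slabs $S_{ij}=\{|\theta_{ij}\cdot(x-X_i)|\le\lambda\}$ have two properties:

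1. The ball $B_2(X_i,a)$ meets no $S_{i'j}$ with $i'\ne i$.
2. Every point of $\mathcal X$ outside these balls lies in at most $d$ of the slabs.

Take the first admissible pair in a fixed enumeration of the rational pairs. The first property gives exact interpolation.

*The risk.* Put $q=\hat f_m-\hat g$. Every $x\in\mathcal X\cap S_{ij}$ has $|x_1-X_{i1}|\le Cn^{-2}$. The two properties imply
$$|q(x)|\le\max_{i:\|x-X_i\|\le n^{-2}}|e_i|+\frac{d\bar e}k\,1\Big\{\min_i|x_1-X_{i1}|\le Cn^{-2}\Big\},\tag{A.17}$$
where an empty maximum is zero.

Let $X$ be a new input, and let $N$ count the design points in $B_\infty(X,r+n^{-2})$. Since $|e_i|\le|\xi_i|+C$, the Gaussian maximal inequality and Jensen's inequality bound the adversarial risk of the first term in (A.17) by
$$C\,\mathbb E\log(1+N)\le C\log\big(1+Cn(r+n^{-2})^d\big)\lesssim\log(1+nr^d)+n^{-1}.\tag{A.18}$$

The second term can be reached only if $X$ lies in a union of $n$ slabs of width $2r+Cn^{-2}$. Given the sample, this has probability at most $C[(nr\wedge1)+n^{-1}]$. As $\mathbb E\bar e^2\le C$ and $k\ge m/(10n)$, its contribution is at most $C(n/m)^2(nr\wedge1)+C/n$. Adding (3.2) proves the theorem. ∎

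## A.3 Proof of Corollary 2

With the same $\hat g$ and $e_i$, let $\lambda=\min\{n^{-2},\frac13\min_{i\ne j}\|X_i-X_j\|_1\}$ and
$$\hat f(x)=\hat g(x)+\sum_{i=1}^ne_i\big(1-\|x-X_i\|_1/\lambda\big)_+.$$
The spikes have disjoint supports, so $\hat f$ interpolates exactly. The first hidden layer uses $n$ neurons for $\hat g$ and $2dn$ for the absolute values. The second uses $n$ for the spikes and two to pass $\hat g$ forward. The correction is bounded by the first term of (A.17), so (3.2) and (A.18) give risk $O(\Phi_n(r))$.

For the claim about one hidden layer, apply Corollary 1 at $r=1/n$ to the width $\max\{m,n\}$. ∎
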